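# Universal Forecasting of Individual Strings: A Short Proof

Claude

*Autonomous unpublished manuscript*

A forecasting system reads a binary string and estimates the probability of each next bit. Vovk (1992) constructed an algorithm that obeys a prescribed time bound and forecasts almost as well as any system that is sufficiently simple relative to that bound. His main estimate concerns the total Kullback–Leibler error on an individual string, when the true conditional probabilities lie in a known interval $[\varepsilon,1-\varepsilon]$. We give a short proof of this theorem under its original assumptions. The Bayes mixture is replaced by a known variant with damped updating, and the analysis then reduces to the fact that one concave function lies below its tangent. The bound also improves: the iterated logarithm disappears, the remainder does not depend on the rival's error, and the factor $\varepsilon^{-\delta}$ becomes $O(\log(1/\varepsilon))$. Vovk's other three theorems on the existence of universal algorithms follow from the same two lemmas.

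## 1. Notation and Conventions

We write $\mathbb B=\{0,1\}$. The sets of strings of length $n$ and of length less than $n$ are $\mathbb B^n$ and $\mathbb B^{<n}$, and $\square$ is the empty string. For $x=x_0\cdots x_{n-1}$ we put $x^i=x_0\cdots x_{i-1}$. Sums and products over $i$ run from $0$ to $n-1$, and sums over $j$ run over $\mathbb B$. The letters $n,\alpha,\gamma,\Gamma$ denote positive integers, $\mathbb D=\{1/4,1/8,\dots\}$, and $\log$ is to base 2. Constants hidden in $O(\cdot)$ depend only on the algorithms and conventions we fix. "Theorem V11" means Theorem 11 of (Vovk, 1992), and similarly for lemmas.

An *$n$-measure* is a probability distribution $P$ on $\mathbb B^n$. The conditional probability of the bit $j$ after the prefix $y$ is $P(j\mid y)$; it is set to $1/2$ if $y$ has probability 0.

Algorithms are Turing machines that receive their arguments on separate tapes. As in Vovk's paper, an algorithm with an oracle for $P$ can find $n$, approximate each $P(x)$ to any accuracy, and decide whether $P(x)=0$, by procedures whose results do not depend on the encoding of $P$. We access $P$ only through these procedures, so our algorithms have the invariance that his definitions require.

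$K$ and $H$ denote plain and self-delimiting Kolmogorov complexity. We use the following elementary inequalities, each valid up to an additive constant (see Li and Vitányi, 2008):

$$
\begin{gathered}
H(u\mid v)\le 2K(u\mid v),\qquad H(u,u'\mid v)\le H(u\mid v)+H(u'\mid v),\\
H(\varphi(u,v)\mid v)\le H(u\mid v),\qquad H(u\mid P)\le H(u\mid n),\qquad H(a\mid v)\le a .
\end{gathered}\tag{1}
$$

Here $\varphi$ is a fixed partial computable function and $a$ is a positive integer.

The only other result we import is the Kraft–Chaitin theorem (Chaitin, 1975). It provides an algorithm that receives positive integers $l_1,l_2,\dots$ one at a time and, as long as $\sum_k 2^{-l_k}\le1$, answers with strings of these lengths, none of which is a prefix of another.

## 2. Probabilistic Forecasting I

We recall Vovk's setting. An *$n$-forecasting system* is a function $\mu$ from $\mathbb B^{<n}$ to the rationals in $[0,1]$, regarded as a finite table. We write $\mu(1\mid y)=\mu(y)$ and $\mu(0\mid y)=1-\mu(y)$. Fix a universal interpreter $\mathcal U$. The system $\mu$ is *$(\alpha,\gamma)$-simple* if, for some string $p$ of length at most $\alpha$, the computation $\mathcal U(n,p,y)$ returns $\mu(y)$ in at most $\gamma$ steps for every $y\in\mathbb B^{<n}$.

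When the true measure is $P$, the *error* of $\mu$ on $x\in\mathbb B^n$ is

$$
q_\mu(x,P)=\sum_i\rho\bigl(P(1\mid x^i),\mu(x^i)\bigr),\qquad
\rho(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v},
$$

with the usual conventions at the endpoints. The *deficiency of randomness*

$$
d_P(x)=-\log P(x)-H(x\mid P)
$$

measures how atypical $x$ is for $P$.

We call $P$ or $\mu$ *$\varepsilon$-bounded* if all its conditional probabilities lie in $[\varepsilon,1-\varepsilon]$. For $\varepsilon\in\mathbb D$ we keep Vovk's two conventions: $\varepsilon$ is available to all algorithms, and its binary length is bounded by a fixed polynomial in $n$.

**Theorem 1.** *One can choose an algorithm $\mathfrak P$, a constant $c$, and a polynomial $f$ with these properties. For $\varepsilon\in\mathbb D$ and $\Gamma\ge c$, the formula $\pi(y)=\mathfrak P(n,\varepsilon,\Gamma,y)$ defines an $\varepsilon$-bounded $n$-forecasting system, each value of which is computed in at most $\Gamma$ steps. Suppose that $f(n2^\alpha\gamma)\le\Gamma$, that $\mu$ is an $(\alpha,\gamma)$-simple $n$-forecasting system, that $P$ is an $n$-measure, and that at least one of $P$ and $\mu$ is $\varepsilon$-bounded. Then every $x\in\mathbb B^n$ satisfies*

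$$
q_\pi(x,P)\le q_\mu(x,P)+\alpha+c\sqrt{b\alpha A}+cbA,\tag{2}
$$

*where*

$$
b=1+\log(1/\varepsilon),\qquad A=\max\{1,d_P(x)\}+K(\mu\mid P)+K(\Gamma\mid n).
$$

Theorem V11 assumes that $P$ is $\varepsilon$-bounded. In place of (2) it asserts, for every $\delta>0$,

$$
q_\pi(x,P)\le S+c'\varepsilon^{-\delta}\Bigl(\sqrt{S\log\log S}+\sqrt{SA}+A\Bigr),\qquad S=q_\mu(x,P)+\alpha,\tag{3}
$$

where $c'$ depends only on $\delta$ and the iterated logarithm is truncated from below for small $S$. Since $\alpha\le S$ and $\sqrt b\le b\le c_\delta\,\varepsilon^{-\delta}$, inequality (2) implies (3), even with the first square root deleted. Thus Theorem 1 contains Theorem V11 at full strength.

The original proof is the only proof of Theorem V11 that we know in the literature. It compares the second moment of a log-likelihood ratio with its mean by a case analysis (Lemma V7). From this it derives a two-sided estimate of iterated-logarithm type, relating the error of a system to the deficiency of $x$ with respect to that system. It then inverts this estimate (Lemma V6) and applies the results separately to $\mu$ and $\pi$.

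Later work on related problems also goes through second moments. Mehta (2017) combines a variance bound with Freedman's inequality. Wintenberger (2017) bounds cumulative conditional risk for dependent data by a second-order regret bound and an empirical Bernstein inequality.

The closest argument to ours is that of van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023, Theorem 1), stated for i.i.d. data. They evaluate each rival at the midpoint between its forecast and the learner's, which corresponds to $\eta=1/2$ below. A quadratic refinement of convexity then cancels the variance term in a martingale Bernstein inequality. Their complexity term has coefficient 2, whereas (3) requires coefficient 1.

The proof below estimates no second moment and invokes no concentration inequality. The tangent inequality (9) takes the place of both, and one supermartingale handles $\mu$ and $\pi$ together.

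**Note 1.** The updating rule we use is not new. It is the Prod rule of Cesa-Bianchi, Mansour, and Stoltz (2007), in the form that Orseau, Lattimore, and Legg (2017) call Soft-Bayes. Several learning rates are combined as in (Gaillard, Stoltz, and van Erven, 2014) and (Koolen and van Erven, 2015). The enumeration of time-limited programs and their prior weights follow Vovk, who refers to Levin (1984). Our contribution is the analysis.

## 3. Proof of Theorem 1

The idea is as follows. Let $t_i$ be the ratio of the probabilities that the rival and $\pi$ give to the bit $x_i$. The algorithm keeps the products $\prod_i(1-\eta+\eta t_i)$ small. By (9), a gambler whose capital is multiplied at step $i$ by $1-\lambda\ln t_i$, for a suitable $\lambda>0$, therefore cannot lose much. But his expected relative loss at each step is proportional to the difference between the errors of $\pi$ and the rival. If the total difference is large, he has been very lucky, and so $d_P(x)$ is large.

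The first lemma constructs the algorithm. The case $\varepsilon=0$ and the number 29 are needed only in Sections 4 and 5.

**Lemma 1.** *One can choose $\mathfrak P$, $c$, and $f$ as follows. For $\varepsilon\in\mathbb D\cup\{0\}$ and $\Gamma\ge c$, the values $\pi(y)=\mathfrak P(n,\varepsilon,\Gamma,y)$, $y\in\mathbb B^{<n}$, are rationals in $[\varepsilon,1-\varepsilon]\cap(0,1)$ and are computed in at most $\Gamma$ steps. Let $f(n2^\alpha\gamma)\le\Gamma$, let $\mu$ be $(\alpha,\gamma)$-simple, and let $\nu(y)$ be the point of $[\varepsilon,1-\varepsilon]$ nearest to $\mu(y)$. Then from $n,\varepsilon,\Gamma,\mu$ one can compute a positive integer $\ell\le\alpha+2$ such that*

$$
\sum_i\log\Bigl(1-\eta+\eta\,\frac{\nu(x_i\mid x^i)}{\pi(x_i\mid x^i)}\Bigr)\le \ell+1.01\log\ell+3\log m+O(1)\tag{4}
$$

*for all $x\in\mathbb B^n$ and all $\eta=k/m$ with integers $1\le k\le m\le29\ell$.*

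*Proof.* Put $N=\lfloor\Gamma^{1/r}\rfloor$, where the constant $r$ is chosen below. If $n>N$, output $1/2$. Otherwise list all strings in order of length as $p_2,p_3,\dots$, and define systems $\nu_1,\dots,\nu_N$. Let $\nu_1\equiv1/2$. For $s\ge2$, run $\mathcal U(n,p_s,y)$ for $N$ steps. If it returns a rational, let $\nu_s(y)$ be the nearest point of $[\varepsilon,1-\varepsilon]$; if not, let $\nu_s(y)=1/2$.

Let $\ell(s)$ be the number of binary digits of $s$. For each triple $\tau=(s,k,m)$ with $1\le s\le N$ and $1\le k\le m\le N$, put

$$
\nu_\tau=\nu_s,\qquad \eta_\tau=k/m,\qquad v_\tau=2^{-\ell(s)}\ell(s)^{-1.01}m^{-3}.
$$

There are at most $N^3$ triples, and $\sum_\tau v_\tau\le\sum_{l\ge1} l^{-1.01}\sum_{m\ge1}m^{-2}=O(1)$. Starting from the weights $w_\tau(\square)=\lfloor nN^3v_\tau\rfloor+1$, define recursively

$$
\pi(j\mid y)=\frac{\sum_\tau \eta_\tau w_\tau(y)\,\nu_\tau(j\mid y)}{\sum_\tau\eta_\tau w_\tau(y)},\tag{5}
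$$

$$
w_\tau(yj)=\Bigl\lfloor w_\tau(y)\Bigl(1-\eta_\tau+\eta_\tau\frac{\nu_\tau(j\mid y)}{\pi(j\mid y)}\Bigr)\Bigr\rfloor+1.\tag{6}
$$

All weights are positive and $\nu_1\equiv 1/2$, so $\pi(y)\in[\varepsilon,1-\varepsilon]\cap(0,1)$.

By (5), the update (6) without rounding would preserve the total weight. Rounding adds at most $N^3$ per step, so the total is always $O(nN^3)$. Rounding never lowers a weight, and hence

$$
nN^3v_\tau\prod_i\Bigl(1-\eta_\tau+\eta_\tau\frac{\nu_\tau(x_i\mid x^i)}{\pi(x_i\mid x^i)}\Bigr)\le w_\tau(x)=O(nN^3).\tag{7}
$$

Next we bound the running time. Finding $N$ and comparing it with $n$ takes time polynomial in $\log\Gamma$. If $n\le N$, we apply (5) and (6) along the prefixes of $y$. The weights are integers of magnitude $O(N^4)$, the initial ones being found by comparing hundredth powers. The fractions $\nu_s(y)$ have length polynomial in $N$. So this stage takes $O(N^{r_0})$ steps, for an integer $r_0$ independent of $r$. With $r=2r_0$ the total time is $O(\sqrt\Gamma)$, which is at most $\Gamma$ for $\Gamma\ge c$.

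Finally, take $f(t)=c(58t+58)^r$. Then $f(n2^\alpha\gamma)\le\Gamma$ gives $N\ge58n2^\alpha\gamma$, so $\nu=\nu_s$ for some $s\le2^{\alpha+1}$. The least $s$ with $\nu_s=\nu$ can be found from $n,\varepsilon,\Gamma,\mu$ by comparing finite tables. For this $s$ put $\ell=\ell(s)$. Then $\ell\le\alpha+2$ and $29\ell\le N$, and taking logarithms in (7) gives (4). ∎

The second lemma is the standard connection between supermartingales and randomness. Its coding step also underlies Lemma V5, and its betting interpretation is that of (Shafer and Vovk, 2001).

**Lemma 2.** *Suppose a fixed algorithm, given an $n$-measure $P$ and a finite object $z$, computes a function $g:\mathbb B^{<n}\times\mathbb B\to[0,\infty)$ to any accuracy. Put $\bar g(y)=\sum_jP(j\mid y)g(y,j)$. Then, for all such $P,z$ and all $x\in\mathbb B^n$ with $P(x)>0$,*

$$
(\log e)\sum_i\bigl(1-\bar g(x^i)\bigr)\le-\sum_i\log g(x^i,x_i)+d_P(x)+H(z\mid P)+O(1).\tag{8}
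$$

*Proof.* Define

$$
R(x)=\prod_iP(x_i\mid x^i)\,g(x^i,x_i)\,e^{1-\bar g(x^i)}.
$$

Since $ue^{1-u}\le1$ for all $u$, summing successively over $x_{n-1},\dots,x_0$ gives $\sum_xR(x)\le1$.

Given $P$ and $z$, enumerate the pairs $(x,l)$ with $2^{1-l}<R(x)$. The sum of $2^{-l}$ over these pairs is at most $\sum_xR(x)\le1$. By the Kraft–Chaitin theorem, each $x$ with $R(x)>0$ receives a prefix-free codeword of length at most $2-\log R(x)$. Placing a shortest self-delimiting description of $z$ in front, we get

$$
H(x\mid P)\le-\log R(x)+H(z\mid P)+O(1).
$$

Substituting the definition of $R$ gives (8). If $R(x)=0$, the right-hand side of (8) is infinite. ∎

*Proof of Theorem 1.* Take $\mathfrak P$, $f$, $\nu$, and $\ell$ from Lemma 1. We may assume $P(x)>0$, since otherwise $A=\infty$. If $\mu$ is $\varepsilon$-bounded, then $\nu=\mu$. If $P$ is $\varepsilon$-bounded, then $\nu(y)$ lies between $\mu(y)$ and $P(1\mid y)$, and $\rho(u,v)$ decreases as $v$ moves towards $u$. In both cases $q_\nu(x,P)\le q_\mu(x,P)$.

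*The tangent inequality.* For $m\ge2$ and $0<t\le e^{b-1}$,

$$
\Bigl(1-\frac{\ln t}{mb}\Bigr)^{-(m-1)b}\le\frac1m+\frac{m-1}{m}\,t.\tag{9}
$$

Indeed, denote the left-hand side by $F(t)$, and put $h=(m-1)b$ and $u=mb-\ln t$. Then $u\ge h+1$, and

$$
F'(t)=\frac{hF(t)}{tu},\qquad F''(t)=\frac{hF(t)\,(h+1-u)}{(tu)^2}\le0 .
$$

So $F$ is concave, and the right-hand side of (9) is its tangent at $t=1$.

*The bet.* For an integer $m$ with $2\le m\le\ell+1$, put

$$
g(y,j)=1-\frac1{mb}\ln\frac{\nu(j\mid y)}{\pi(j\mid y)}.
$$

The ratio under the logarithm is positive and at most $1/\varepsilon\le e^{b-1}$, so $g>0$ and (9) applies. By the definition of $\rho$, the left-hand side of (8) equals

$$
\frac{q_\pi(x,P)-q_\nu(x,P)}{mb}.
$$

Let $L$ be the right-hand side of (4). By (9) and (4) with $\eta=(m-1)/m$,

$$
-\sum_i\log g(x^i,x_i)\le\frac{L}{(m-1)b}.
$$

Lemma 2 with $z=(\mu,\Gamma,m)$ therefore gives

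$$
q_\pi(x,P)-q_\nu(x,P)\le\frac{m}{m-1}\,L+mb\bigl(d_P(x)+H(\mu,\Gamma,m\mid P)+O(1)\bigr).\tag{10}
$$

*The choice of $m$.* Inequality (10) holds for all these $m$ and $x$ at once, so $m$ may depend on $x$. Put

$$
a=\lceil A\rceil,\qquad m=1+\Bigl\lceil\sqrt{\ell/(ab)}\,\Bigr\rceil .
$$

Then $2\le m\le\ell+1$, and $m$ is computable from $n,\varepsilon,\Gamma,\mu,a$. By (1),

$$
d_P(x)+H(\mu,\Gamma,m\mid P)\le d_P(x)+2K(\mu\mid P)+2K(\Gamma\mid n)+a+O(1)\le 3a+O(1).
$$

Also $L\le\ell+O(\sqrt\ell+m)$. Hence the right-hand side of (10) is at most

$$
\ell+\frac{\ell}{m-1}+O\bigl(\sqrt\ell+mab\bigr).
$$

Here $\ell/(m-1)\le\sqrt{\ell ab}$ and $mab\le\sqrt{\ell ab}+2ab$. Since $\ell\le\alpha+2$ and $a\le2A$, we obtain (2) after enlarging $c$. ∎

**Note 2.** Theorem V11 asserts the existence of an algorithm, and ours differs from Vovk's. We do not claim (2) for his Bayes mixture. Nor do we reprove the two-sided Lemma V6, which the argument no longer needs.

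## 4. Probabilistic Forecasting II

We now drop the assumption of $\varepsilon$-boundedness. In this case Vovk gives two estimates. Theorem V1 concerns the mean error $\Delta_\mu(P)=\sum_xP(x)q_\mu(x,P)$. Theorem V8 concerns the errors $\underline q$ and $\bar q$, defined like $q$ with $\rho$ replaced by the Hellinger and $\chi^2$ distances

$$
\underline\rho(u,v)=(\log e)\Bigl((\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\Bigr),\qquad
\bar\rho(u,v)=(\log e)\frac{(u-v)^2}{v(1-v)}.
$$

Here $0/0=0$ and $t/0=\infty$ for $t>0$.

**Theorem 2** (Theorems V1 and V8). *Let $\pi(y)=\mathfrak P(n,0,\Gamma,y)$, with $\mathfrak P$ and $f$ as in Lemma 1. If $f(n2^\alpha\gamma)\le\Gamma$ and $\mu$ is an $(\alpha,\gamma)$-simple $n$-forecasting system, then for every $n$-measure $P$ and every $x\in\mathbb B^n$,*

$$
\Delta_\pi(P)\le\Delta_\mu(P)+\alpha+1.01\log\alpha+O(1),\tag{11}
$$

$$
\underline q_\pi(x,P)\le\bar q_\mu(x,P)+\alpha+1.01\log\alpha+3d_P(x)+3H(\mu\mid P)+3H(\Gamma\mid n)+O(1).\tag{12}
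$$

*Proof.* Now $\nu=\mu$, and (4) with $k=m=1$ gives

$$
\sum_i\log\frac{\mu(x_i\mid x^i)}{\pi(x_i\mid x^i)}\le\alpha+1.01\log\alpha+O(1).\tag{13}
$$

If $\Delta_\mu(P)$ is finite, the $P$-mean of the left-hand side is $\Delta_\pi(P)-\Delta_\mu(P)$. This proves (11).

For (12) we may assume $P(x)>0$ and $\bar q_\mu(x,P)<\infty$. Put $g(y,j)=(\pi(j\mid y)/\mu(j\mid y))^{1/3}$ if $\mu(j\mid y)>0$, and $g(y,j)=0$ otherwise. Fix $y=x^i$ and abbreviate the conditional probabilities to $P_j,\pi_j,\mu_j$. As $\bar q_\mu(x,P)$ is finite, $P_j>0$ implies $\mu_j>0$. For such $j$, the number $P_j\,g(y,j)$ is the geometric mean of $\sqrt{P_j\pi_j}$, $\sqrt{P_j\pi_j}$, and $P_j^2/\mu_j$. Bounding it by their arithmetic mean gives

$$
3\bar g(y)\le\sum_{j:\,P_j>0}\Bigl(2\sqrt{P_j\pi_j}+\frac{P_j^2}{\mu_j}\Bigr)=3-\frac{\underline\rho(P_1,\pi_1)-\bar\rho(P_1,\mu_1)}{\log e}.
$$

So the left-hand side of (8) is at least $(\underline q_\pi(x,P)-\bar q_\mu(x,P))/3$. Apply Lemma 2 with $z=(\mu,\Gamma)$, multiply by 3, and use (13) and (1). ∎

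**Note 3.** The Hellinger and $\chi^2$ sums above are those of Lemma V4. Taking the geometric mean merges the two tests of that lemma into one.

## 5. Deterministic Forecasting

A forecasting system $\mu$ with values in $\mathbb B$ is *deterministic*, and $q_\mu(x)$ denotes the number of $i$ with $\mu(x^i)\ne x_i$. For $\pi$ as in Theorem 2, put $\sigma(y)=1$ if $\pi(y)>1/2$ and $\sigma(y)=0$ otherwise. This extra comparison is covered by the time estimate in the proof of Lemma 1, so $\sigma(y)$ is also computed in at most $\Gamma$ steps once $\Gamma$ exceeds a constant.

**Theorem 3** (Theorem V5). *If $f(n2^\alpha\gamma)\le\Gamma$ and $\mu$ is a deterministic $(\alpha,\gamma)$-simple $n$-forecasting system, then every $x\in\mathbb B^n$ satisfies*

$$
q_\sigma(x)\le3.52\,q_\mu(x)+1.23\,\alpha+O(1).
$$

*Proof.* Take $\eta=22/29$ in (4). The argument of the logarithm equals $7/29$ when $\mu$ errs and is at least 1 when $\mu$ is right. It is at least $51/29$ when $\mu$ is right and $\sigma$ errs, because then $\pi(x_i\mid x^i)\le1/2$. The last case occurs at least $q_\sigma(x)-q_\mu(x)$ times. Hence

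$$
q_\sigma(x)\log\tfrac{51}{29}\le q_\mu(x)\log\tfrac{51}{7}+\alpha+1.01\log\alpha+O(1).
$$

We have $\log\frac{51}{29}>0.8144$ and $\log\frac{51}7<2.866$. After division, the coefficient of $q_\mu(x)$ is below $3.52$ and that of $\alpha$ is below $1.228$. The logarithmic term is at most $0.002\alpha+O(1)$. ∎

**Note 4.** The original proofs of Theorems V1 and V5 are already short, and we claim no simplification of them. They are included to show that one construction yields all four upper bounds.
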